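\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumptions}[thm]{Assumptions}
\newlist{items}{enumerate}{1}
\setlist[items]{label=\textbf{(\roman*)},noitemsep}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fZ}{\mathfrak{Z}}
\newcommand{\Mo}{\mathsf{M}}
\newcommand{\Eo}{\mathcal{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Qd}{Q^{\diamond}}
\newcommand{\Td}{T^{\diamond}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ninf}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\nH}[1]{\lVert #1\rVert_{\Hs}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\trace}{trace}
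\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\title{Nonparametric Bellman Mappings without Contraction:\\
Consistency and Oracle Equivalence of Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the fixed points of the nonparametric Bellman mappings which Akiyama, Vu, and Slavakis built from kernel ridge regression in reproducing kernel Hilbert spaces (RKHSs). Their consistency theorem presumes that the empirical mapping is a contraction. For bounded kernels, its hypotheses force the RKHS to be finite dimensional and cap the discount factor. Both restrictions are removed here: for every discount factor below one, fixed points exist and converge almost surely in the RKHS norm. For periodic Mat\'ern kernels of any smoothness, much more is shown. Although the mapping has weights of both signs and re-uses one data set, all of its fixed points, and value iteration from any starting point, agree with an oracle which solves a single regression problem, up to a remainder that is polynomially smaller than the regression rate. The fixed point is unique for policy evaluation, and for control with finitely many actions and no ties. As a consequence, the unmodified mapping attains the minimax uniform error in both the sample size and the effective horizon, once the former exceeds a power of the latter. The rate is exact for control with continuous actions, and exact up to a logarithm otherwise.
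\end{abstract}

\section{Introduction}

\subsection{Motivation: Fixed points of mappings that do not contract}

In reinforcement learning (RL), the long-term loss of an agent, or Q-function, is the fixed point of a Bellman mapping (B-Map). The classical B-Map contains a conditional expectation which is usually unknown. Akiyama, Vu, and Slavakis~\cite{avs} replace it by kernel ridge regression on $N$ observed transitions, and obtain B-Maps which act on a reproducing kernel Hilbert space (RKHS). Their consistency theorem~\cite[Thm.~4]{avs} states that the fixed points of these B-Maps converge in probability to the classical ones.

That theorem assumes that a certain Lipschitz constant of the empirical B-Map stays below one. As Section~\ref{sec:prior} shows, this constant tends to infinity when the RKHS is infinite dimensional. The theorem is therefore silent in the nonparametric case.

The familiar sup-norm argument does not fill the gap. Ridge weights take both signs, so the empirical B-Map need not be monotone or nonexpansive. Moreover, every iterate is computed from the same data to which the B-Map is applied next. It is not clear beforehand that a fixed point exists, that there are no spurious ones, or that value iteration stays bounded.

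\subsection{Contributions}

The B-Maps of~\cite{avs} are analyzed as they stand, with no clipping, normalization of weights, or fresh samples.

\begin{enumerate}[label=\textbf{(C\arabic*)},noitemsep]
\item Theorem~\ref{thm:cons} establishes existence and almost sure consistency of the fixed points in the RKHS norm. It allows infinite-dimensional RKHSs and every discount factor $\alpha\in(0,1)$, and it needs less regularization than~\cite[Thm.~4]{avs}.
\item Theorem~\ref{thm:main}, the main result, identifies the fixed points to first order for periodic Mat\'ern kernels. In every admissible model, they are equivalent to an oracle which runs one regression with the true value function as response. This holds for every smoothness, for finite or continuous actions, and over the whole polynomial range of regularization in which regression averages out noise.
\item Theorem~\ref{thm:uniq} recovers contraction, locally and in an adapted norm, together with global uniqueness, when actions are finite and ties have probability zero.
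\item Theorem~\ref{thm:minimax} deduces that the fixed points are minimax optimal in $N$ and in $1/(1-\alpha)$ among all estimators that use the same data.
\end{enumerate}

The main tool is Lemma~\ref{lem:thin}. It shows that each application of the B-Map shrinks, by a power of $N$, the set on which the error due to data re-use is large. After a bounded number of steps that set is empty. All proofs are in the appendices.

\section{Nonparametric Bellman Mappings for RL}

\subsection{Notation and preliminaries}

Let $\fS$ and $\fA$ be the state and action spaces, $z=(s,a)\in\fZ\coloneqq\fS\times\fA$, and $g$ the known one-step loss. Write $Pf(z)\coloneqq\expect\{f(s')\mid z\}$, where $s'$ is the next state, and let $\Gamma\coloneqq1/(1-\alpha)$ be the effective horizon. Two modes are treated together through
\[
\Mo Q(s)\coloneqq\inf\nolimits_{a\in\fA(s)}Q(s,a).
\]
In \emph{control}, $\fA(s)\coloneqq\fA$. In \emph{evaluation}, $\fA(s)\coloneqq\{\mu(s)\}$ for a fixed measurable policy $\mu$. In both modes,
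\begin{equation}\label{eq:M}
\ninf{\Mo Q-\Mo Q'}\le\ninf{Q-Q'},\qquad \Mo(\lambda Q)=\lambda\Mo Q\quad(\lambda\ge0).
\end{equation}

Let $\Hs$ be an RKHS on $\fZ$ with kernel $\kappa$ and feature map $\varphi$. The data $(z_i,s_i')_{i=1}^N$ are independent and identically distributed (IID), with $s_i'\sim P(\cdot\mid z_i)$. Set $\Phi\coloneqq[\varphi(z_1),\dots,\varphi(z_N)]$, $\mathbf K\coloneqq\Phi^\intercal\Phi$, $\hat\Sigma\coloneqq\Phi\Phi^\intercal/N$, and $\Sigma\coloneqq\expect\hat\Sigma$. For $\sigma=\sigma_N>0$, define
\[
\Psi=[\psi_1,\dots,\psi_N]\coloneqq\Phi(\mathbf K+N\sigma\mathbf I)^{-1}=\tfrac1N(\hat\Sigma+\sigma\Id)^{-1}\Phi,
\qquad \hat Pf\coloneqq\sum\nolimits_if(s_i')\psi_i .
\]
The classical B-Map and the B-Map of~\cite[Ass.~3(iii)]{avs} are
\begin{equation}\label{eq:maps}
\Td Q\coloneqq g+\alpha P\Mo Q,\qquad TQ\coloneqq g+\alpha\hat P\Mo Q .
\end{equation}
In evaluation, these are the mappings $\Td_\mu$ and $T_\mu$ of~\cite{avs}. The bounded fixed point of $\Td$ is denoted by $\Qd$, and $V\coloneqq\Mo\Qd$. For any policy $\mu$, let $P_\mu Q(z)\coloneqq\expect\{Q(s',\mu(s'))\mid z\}$ and $\Qd_\mu\coloneqq(\Id-\alpha P_\mu)^{-1}g$. A policy is \emph{greedy} for $Q$ if it is measurable and attains the infimum in $\Mo Q$ at every state.

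\subsection{Prior art of fixed-point guarantees}\label{sec:prior}

The closest result is~\cite[Thm.~4]{avs}, which rests on the consistency of conditional mean embeddings~\cite{song}. It assumes that $\Sigma$ has a bounded inverse, that $\sigma\to0$ and $N\sigma^3\to\infty$, and that
\[
\beta\coloneqq\alpha\bigl(\norm{\Psi^\intercal\Psi}_2\,\sup\nolimits_\mu\norm{\mathbf K^{\mathrm{av}}_\mu}_2\bigr)^{1/2}\le\beta_\infty<1,
\]
where $\mathbf K^{\mathrm{av}}_\mu$ is the kernel matrix of the points $(s_i',\mu(s_i'))$. For a bounded kernel, $\Sigma$ has finite trace, so a bounded inverse forces $\dim\Hs<\infty$.

The condition on $\beta$ is just as restrictive. If $\hat\lambda_j$ are the eigenvalues of $\hat\Sigma$, then $N\norm{\Psi^\intercal\Psi}_2=\max_j\hat\lambda_j/(\hat\lambda_j+\sigma)^2$. For fixed $\mu$, $\norm{\mathbf K^{\mathrm{av}}_\mu}_2/N\to\norm{\Sigma'}$, where $\Sigma'$ is the covariance operator of $\varphi(s',\mu(s'))$. Hence, almost surely (a.s.),
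\[
\liminf\nolimits_N\beta^2\ge\alpha^2\norm{\Sigma'}/\lambda_j
\]
for every nonzero eigenvalue $\lambda_j$ of $\Sigma$. In finite dimension this caps $\alpha$. If $\Sigma$ has infinite rank and $\Sigma'\ne0$, then $\beta\to\infty$ for every $\alpha>0$.

Contraction can be enforced by using nonnegative weights~\cite{ormoneit,zhao}, or by normalizing the ridge weights~\cite{grune}. Either choice changes the mapping. For signed weights in finite dimension, Cui and Yang~\cite{cui} point out that the empirical model may have no optimal value function, and analyze value iteration instead.

For evaluation, Duan, Wang, and Wainwright~\cite{duan} obtain sharp $L^2$ bounds for the fixed point of~\eqref{eq:maps} under stationary sampling. Chen and Qi~\cite{chenqi} obtain sup-norm rates, optimal in $N$, for a sieve estimator whose dimension is limited to about $\sqrt N$. Both analyses concern linear equations.

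For control, the guarantees of~\cite{farahmand,yeh,maran,haussmann} concern algorithms with finitely many rounds, and the rates of~\cite{yeh,maran,haussmann} are derived with new samples in each round. In particular, for Mat\'ern kernels of smoothness $\nu$ in dimension $D$, Yeh et al.~\cite{yeh} find an $\epsilon$-optimal policy from $\tilde O(\Gamma^{7+3D/\nu}\epsilon^{-2-D/\nu})$ simulator calls. Hu and Simchi-Levi~\cite{hu} determine the minimax regret for Sobolev kernels at a fixed horizon. These works do not describe the fixed points of the nonlinear mapping $T$.

\subsection{Consistency without contraction}

\begin{assumptions}\label{ass:gen}\mbox{}
\begin{items}
\item $\Hs$ is separable, $\kappa$ is bounded and measurable, and $\Mo Q$ is measurable for $Q\in\Hs$. There is $C_\Hs$ such that, for $x\in(0,1]$, the unit ball of $\Hs$ is covered by $\exp(C_\Hs x^{-2})$ sup-norm balls of radius $x$.
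\item $\Sigma$ is injective.
\item $g\in\Hs$, $P\Mo$ maps $\Hs$ into $\Hs$, and $\nH{P\Mo Q-P\Mo Q'}\le L\ninf{Q-Q'}$ for some $L>0$ and all $Q,Q'\in\Hs$.
\item $\sigma_N\to0$ and $N\sigma_N^2\to\infty$.
\end{items}
\end{assumptions}

The covering bound holds in finite dimension. It holds also for the Sobolev space of order $m>D/2$ on a $D$-dimensional cube or torus, whose unit ball has metric entropy $O(x^{-D/m})$~\cite{edmunds}. For continuous kernels, (ii) holds if the law of $z_i$ has full support. Condition (iii) holds if $g\in\Hs$ and the transition density, as a function of $z$, has an RKHS norm which is integrable over $s'$, as in~\cite{yeh,hu}.

\begin{thm}\label{thm:cons}
\textbf{(Consistency for every discount factor)} Let $\alpha\in(0,1)$ and presume Assumptions~\ref{ass:gen}. Then $\Qd\in\Hs$, and there are a constant $C$ and random variables $\Delta_N\to0$ a.s.\ such that the following hold a.s.\ for all sufficiently large $N$.
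\begin{items}
\item For all $Q\in\Hs$ and $t\ge0$,
$\nH{T^tQ-\Qd}\le C\bigl(\tfrac{3+\alpha}4\bigr)^t\nH{Q-\Qd}+C\Delta_N$.
\item $\Fix T\neq\emptyset$ and $\sup_{Q\in\Fix T}\nH{Q-\Qd}\le C\Delta_N$. In evaluation, $\Fix T$ is a singleton.
\end{items}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:cons}.
\end{IEEEproof}

For bounded kernels, Theorem~\ref{thm:cons} contains the consistency claim of~\cite[Thm.~4]{avs}. There, $\Hs$ is finite dimensional and $\Td$ maps $\Hs$ into itself, so (iii) of Assumptions~\ref{ass:gen} follows from~\eqref{eq:M} and the equivalence of norms. The remaining conditions are immediate.

\section{Performance Analysis for Mat\'ern Kernels}

\subsection{Equivalence to a single regression}

Let $\mathbb T\coloneqq\mathbb R/\mathbb Z$.

\begin{assumptions}\label{ass:sob}\mbox{}
\begin{items}
\item \textbf{(Kernel)} $\fS=\mathbb T^{D_s}$ and $\fA=\mathbb T^{D_a}\times\{1,\dots,J\}$, with $D_s\ge1$ and $D_a\ge0$. Thus $\fZ$ consists of $J$ copies of $\mathbb T^D$, where $D\coloneqq D_s+D_a$. On each copy,
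\[
\nH{u}^2=\sum\nolimits_{k\in\mathbb Z^D}\omega(k)|\hat u(k)|^2,\qquad\omega(k)\coloneqq(1+\norm{k}_2^2)^m,
\]
where $\hat u(k)$ are the Fourier coefficients, and different copies are orthogonal. The smoothness $\nu\coloneqq m-D/2$ is any positive number.
\item \textbf{(Coverage)} The density of $z_i$ with respect to the uniform distribution lies in $[1/L,L]$.
\item \textbf{(Model)} $g$ is continuous, $\ninf g\le1$, and $\nH{Pf}\le L\ninf f$ for all bounded Borel $f$.
\item \textbf{(Regularization)} The bandwidth $h\coloneqq\sigma^{1/(2m)}$ and the local sample size $n\coloneqq Nh^D$ satisfy $h\le N^{-\eta}$ and $n\ge N^\eta$, for some $\eta>0$.
\end{items}
\end{assumptions}

The kernel in (i) is a periodized Mat\'ern kernel, and $D_a=0$ gives a finite action set. Transition laws in (iii) may have atoms. Condition (iv) asks only that the bandwidth shrink, and the number of samples per bandwidth cell grow, at some polynomial rate. It even permits $N\sigma\to0$. The B-Maps now act on the space $\mathcal C(\fZ)$ of continuous functions. If $g\in\Hs$, their values lie in $\Hs$. Define
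\[
\delta\coloneqq\sqrt{(\log N)/n},\qquad r_N\coloneqq\delta+h^\nu,\qquad\epsilon_N\coloneqq\Gamma^{3/2}\delta+\Gamma^2h^\nu .
\]
Here $r_N$ is the usual sup-norm rate of one ridge regression.

Consider an oracle which knows $V$ and regresses the responses $V(s_i')$ on the $z_i$. Let $e$ be its discounted error, and $\Qt$ the exact Q-function of the \emph{true} transition law under the loss $g+e$:
\begin{equation}\label{eq:oracle}
e\coloneqq\alpha(\hat P-P)V,\qquad\Qt=\Td\Qt+e .
\end{equation}
The function $\Qt$ exists and is unique because $\Td$ is a sup-norm contraction. In~\eqref{eq:oracle}, $\hat P$ is applied only to a function which does not depend on the data.

\begin{thm}\label{thm:main}
\textbf{(Oracle equivalence)} Under Assumptions~\ref{ass:sob}, there are $c=c(m,D,\eta)>0$ and $C=C(m,D,\eta,J,L)$ with the following property. If $N\ge C$ and $\Gamma\le N^c$, then, with probability at least $1-1/N$, all of the following hold.
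\begin{items}
\item For all $Q\in\mathcal C(\fZ)$ and $t\ge0$,
\[
\ninf{T^tQ-\Qt}\le C\bigl(\tfrac{1+\alpha}2\bigr)^t\bigl(\ninf{Q-\Qt}+\epsilon_N\bigr)+N^{-c}r_N .
\]
\item $\Fix T\ne\emptyset$ and $\sup_{Q\in\Fix T}\ninf{Q-\Qt}\le N^{-c}r_N$. In evaluation, $\Fix T$ is a singleton.
\item $\ninf{\Qt-\Qd}\le C\epsilon_N$. Moreover, $\ninf{\Qd_\mu-\Qd}\le C\epsilon_N$ whenever $\mu$ is greedy for some $Q$ with $\ninf{Q-\Qt}\le2N^{-c}r_N$.
\end{items}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The remainder in (i) and (ii) carries no factor $\Gamma$ and is polynomially smaller than $r_N$. Thus, in each admissible model, solving the nonlinear equation on re-used data adds nothing to first order. In evaluation, for instance, the error of the fixed point equals $(\Id-\alpha P_\mu)^{-1}e$ up to that remainder. Given the $z_i$, this is a bias plus a sum of independent terms. By (i), a multiple of $\Gamma\log N$ steps of value iteration from $Q=0$ produce a function to which (iii) applies.

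The difficulty is to bound $(\hat P-P)(\Mo Q-V)$ when $Q$ depends on the data. An iterate has about $h^{-D}$ degrees of freedom, while each value of $\hat P$ averages about $n$ samples. A direct union bound over iterates needs $h^{-D}\ll n$, which at the rate-optimal bandwidth means $\nu>D/2$. Lemma~\ref{lem:thin} avoids this restriction.

\subsection{Uniqueness}

\begin{thm}\label{thm:uniq}
\textbf{(Uniqueness without ties)} Consider control under Assumptions~\ref{ass:sob}, with $D_a=0$ and with $\alpha$, $g$, $P$ fixed. Suppose that, for every $z$, the minimizer of $\Qd(s',\cdot)$ is unique for $P(\cdot\mid z)$-almost every $s'$. Then, for all sufficiently large $N$ and with probability at least $1-3/N$, $T$ is a contraction on a fixed neighborhood of $\Qd$ in a norm equivalent to $\ninf\cdot$. It has exactly one fixed point in $\mathcal C(\fZ)$, and $T^tQ$ converges to that point geometrically for every $Q$.
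\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:uniq}.
\end{IEEEproof}

\subsection{Optimality}

For $\Lambda\ge1$, define
\[
\epsilon^*(\Lambda)\coloneqq\Gamma^2\Bigl(\frac{\Lambda}{N\Gamma}\Bigr)^{\nu/(2\nu+D)} .
\]

\begin{thm}\label{thm:minimax}
\textbf{(Minimax rate)} Presume (i)--(iii) of Assumptions~\ref{ass:sob}. There are $c=c(m,D)>0$ and $C=C(m,D,J,L)$ such that the following hold whenever $N\ge C$ and $\Gamma\le N^c$.
\begin{items}
\item Let $\sigma\coloneqq(\log N)/(N\Gamma)$. With probability at least $1-1/N$, $\Fix T\ne\emptyset$, and every $Q\in\Fix T$ and every $\mu$ greedy for $Q$ satisfy
\[
\ninf{Q-\Qd}+\ninf{\Qd_\mu-\Qd}\le C\epsilon^*(\log N).
\]
\item Let $\alpha\ge1/2$, let $L$ exceed a constant $L_0(m,D,J)$, and let the $z_i$ be uniform. Put $\Lambda\coloneqq\log N$ for control with $D_a\ge1$, and $\Lambda\coloneqq1$ otherwise. For every estimator $\hat Q$ there is an admissible model in which
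\[
\Prob\bigl(\ninf{\hat Q-\Qd}\ge\epsilon^*(\Lambda)/C\bigr)\ge1/3 .
\]
\end{items}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:minimax}.
\end{IEEEproof}

For $\epsilon$ below a fixed power of $1/\Gamma$, part (i) yields an $\epsilon$-optimal policy from $\tilde O(\Gamma^{3+2D/\nu}\epsilon^{-2-D/\nu})$ passively collected transitions. For periodic kernels and in this range of $\epsilon$, it lowers the horizon exponent $7+3D/\nu$ of~\cite{yeh}, and it needs no simulator. The lower bound uses atomic transitions and IID data. It makes no claim about the smaller class of bounded transition densities, or about adaptive sampling.

\section{Conclusions}

The fixed points of the B-Maps of~\cite{avs} were shown to be consistent for every discount factor, in infinite dimension, and with no contraction hypothesis. For periodic Mat\'ern kernels they are equivalent to a single regression, and therefore minimax optimal. Several limits remain. The data are IID, and the transition law must smooth in the sense of Assumptions~\ref{ass:gen} or~\ref{ass:sob}, which in general rules out deterministic dynamics. The kernel estimates of Lemma~\ref{lem:local} are proved only on the torus. The exponent $c$ is small and has not been optimized. For control with ties or continuous actions, exact uniqueness is not proved; Theorem~\ref{thm:main} gives only that $\Fix T$ has diameter at most $2N^{-c}r_N$.

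\appendices

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

Let $\bar\kappa^2\coloneqq\sup_z\kappa(z,z)$, so that $\ninf Q\le\bar\kappa\nH Q$. Let $\mathcal B$ be the unit ball of $\Hs$, and define
\[
\Delta_N\coloneqq\sup\nolimits_{Q\in\mathcal B}\nH{(\hat P-P)\Mo Q},\qquad\xi_i(f)\coloneqq f(s_i')-Pf(z_i).
\]

\begin{lemma}
$\Delta_N\to0$ a.s.
\end{lemma}

\begin{IEEEproof}
For $f=\Mo Q$, one has
\[
(\hat P-P)f=-R_NPf+\Psi\xi(f),\qquad R_N\coloneqq\sigma(\hat\Sigma+\sigma\Id)^{-1}.
\]
Notice that $\norm{R_N}\le1$ and $\nH{R_N\Sigma u}\le(\sigma+\norm{\hat\Sigma-\Sigma})\nH u$. The law of large numbers gives $\norm{\hat\Sigma-\Sigma}\to0$ a.s., and $\Sigma$ has dense range. Hence, a.s., $R_N\to0$ strongly, and thus uniformly on totally bounded sets. The set $P\Mo\mathcal B$ is totally bounded in $\Hs$ by (i) and (iii) of Assumptions~\ref{ass:gen}. This settles the first term.

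For the second term, condition on the $z_i$. One has $\norm\Psi^2\le1/(N\sigma)$ and $\trace(\Psi^\intercal\Psi)\le\bar\kappa^2/(N\sigma^2)$. For fixed $Q\in\mathcal B$, it follows that $\expect\nH{\Psi\xi(f)}\le\bar\kappa^2(N\sigma^2)^{-1/2}$.

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$~\cite[Thm.~6.10]{blm}. Apply this to $\nH{\Psi\xi(f)}$ at every point of an $N^{-1/4}$-net of $\mathcal B$ in the sup-norm. The net has $\exp(O(\sqrt N))$ points, so take $x$ to be a large multiple of $N^{1/4}$. With probability at least $1-\exp(-\sqrt N)$, all deviations are $O(N^{1/4}\norm\Psi)=O((N\sigma^2)^{-1/4})$.

By~\eqref{eq:M}, replacing $Q$ by its nearest net point changes $\Psi\xi(f)$ by at most $2N^{-1/4}\sqrt N\norm\Psi\le2(N\sigma^2)^{-1/4}$. The Borel--Cantelli lemma completes the proof.
\end{IEEEproof}

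Put $b\coloneqq(1-\alpha)/(2L)$ and $\norm Q_*\coloneqq\ninf Q+b\nH Q$, a norm equivalent to $\nH\cdot$. Then
\[
\norm{\Td Q-\Td Q'}_*\le(\alpha+bL)\ninf{Q-Q'}\le\tfrac{1+\alpha}2\norm{Q-Q'}_* .
\]
Hence $\Td$ has a fixed point in $\Hs$, which must be $\Qd$. Positive homogeneity in~\eqref{eq:M} gives $\nH{TQ-\Td Q}\le\Delta_N\nH Q$ for all $Q\in\Hs$. Therefore,
\[
\norm{TQ-\Qd}_*\le\tfrac{1+\alpha}2\norm{Q-\Qd}_*+(\bar\kappa+b)\Delta_N\bigl(b^{-1}\norm{Q-\Qd}_*+\nH\Qd\bigr).
\]
For large $N$, the total coefficient of $\norm{Q-\Qd}_*$ is at most $(3+\alpha)/4$. Iteration proves (i), and (i) bounds every fixed point.

The same inequality shows that $T$ maps the closed $\norm\cdot_*$-ball about $\Qd$ of radius $4\Gamma(\bar\kappa+b)\Delta_N\nH\Qd$ into itself. Since $T$ is continuous with values in the finite-dimensional set $g+\operatorname{span}\{\psi_i\}$, Brouwer's theorem provides a fixed point. In evaluation, $T$ is affine. Two distinct fixed points would then span a line of fixed points, whereas $\Fix T$ is bounded.

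\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Constants $C$ depend only on $(m,D,\eta,J,L)$ and may change from line to line, and $N$ is larger than such a constant. The distance $|z-z'|$ is the max-norm distance on the torus, taken to be infinite between different copies. Put
\[
\vartheta_0\coloneqq\tfrac12\min\{\nu,1\},\qquad\vartheta\coloneqq\vartheta_0\nu/(2m).
\]
Since $\delta\le N^{-\eta/3}$ and $h\le N^{-\eta}$, there is $c_1=c_1(m,D,\eta)>0$ such that $\tau\coloneqq N^{-c_1}$ satisfies
\begin{equation}\label{eq:tau}
r_N\le\tau^{5+D/\vartheta},\qquad h^{\vartheta_0}\le\tau .
\end{equation}
Set $c\coloneqq c_1/5$, so that $\Gamma\le\tau^{-1/5}$. Note also that $\delta^2\ge1/N$ and $\ninf V\le\Gamma$.

\subsection{The ridge weights are local}

That ridge weights behave like a local kernel goes back to Silverman~\cite{silverman}. The version needed here is proved by a commutator argument in the spirit of Combes and Thomas~\cite{combes}.

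\begin{lemma}\label{lem:local}
On an event which depends only on the $z_i$ and has probability at least $1-N^{-2}$, the following hold for all $z,z'\in\fZ$, $q>D$, and $u\in\Hs$:
\begin{align}
&|\psi_i(z)|\le Cn^{-1}(1+|z-z_i|/h)^{-2m},\label{eq:decay}\\
&\textstyle\sum_i(1+|z-z_i|/h)^{-q}\le C_qn,\qquad\text{hence}\quad\sum_i|\psi_i(z)|\le C,\label{eq:count}\\
&\textstyle\sum_i|\psi_i(z)-\psi_i(z')|\le C(|z-z'|/h)^\vartheta\qquad\text{if }|z-z'|\le h,\label{eq:holder}\\
&\textstyle\ninf{u-\sum_iu(z_i)\psi_i}\le Ch^\nu\nH u .\label{eq:bias}
\end{align}
\end{lemma}

\begin{IEEEproof}
The operator $\hat\Sigma$ is block diagonal over the $J$ copies, so it suffices to work on one copy. Let $\norm u_h^2\coloneqq\sum_k(1+\sigma\omega(k))|\hat u(k)|^2$. For $0\le x<\nu$, one has $\sum_k\norm k_2^{2x}/(1+\sigma\omega(k))\le C_xh^{-D-2x}$. The Cauchy--Schwarz inequality gives, for any $h\in(0,1]$,
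\begin{equation}\label{eq:sob}
\ninf u\le Ch^{-D/2}\norm u_h,\qquad|u(z)-u(z')|\le Ch^{-D/2}(|z-z'|/h)^{\vartheta_0}\norm u_h .
\end{equation}

\emph{The event.} Partition the torus into cubes of side $1/\lceil1/h\rceil$. By Chernoff's bound and $n\ge N^\eta$, each cube contains at most $2Ln$ of the $z_i$, except with probability $N^{-3}$. Summing over cubes gives the first bound in~\eqref{eq:count}.

By coverage and~\eqref{eq:sob}, $\nH{(\Sigma+\sigma\Id)^{-1/2}\varphi(z)}^2\le d\coloneqq Ch^{-D}$ for all $z$. Under such a bound and $\sigma\le\norm\Sigma$, the operator Bernstein inequality~\cite[\S3]{minsker} gives
\[
\Prob\bigl(\norm{(\Sigma+\sigma\Id)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\sigma\Id)^{-1/2}}>\tfrac12\bigr)\le Cd\exp(-N/(Cd))\le N^{-3}.
\]
Outside this event, every real or complex $u\in\Hs$ satisfies
\begin{equation}\label{eq:coercive}
\textstyle\frac1N\sum_i|u(z_i)|^2+\sigma\nH u^2\ge\norm u_h^2/C .
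\end{equation}

\emph{Size and bias.} Let $G_y\coloneqq(\hat\Sigma+\sigma\Id)^{-1}\varphi(y)$, so that $\psi_i=G_{z_i}/N$. For $u=G_y$, the left side of~\eqref{eq:coercive} equals $G_y(y)$. With~\eqref{eq:sob}, this gives
\begin{equation}\label{eq:G}
\norm{G_y}_h\le Ch^{-D/2},\qquad\ninf{G_y}\le Ch^{-D}.
\end{equation}
The function in~\eqref{eq:bias} takes at $z$ the value $\sigma\langle u,G_z\rangle_\Hs$. Since $\sigma\nH{G_z}\le h^m\norm{G_z}_h\le Ch^\nu$, \eqref{eq:bias} follows.

\emph{Decay.} Translate so that $y=0$, and fix $z$ with $|z|\ge h$. Choose a coordinate $l$ with $|z^{(l)}|=|z|$, and put $p\coloneqq\lfloor1/(2|z|)\rfloor\ge1$. Then $p|z|\in(1/4,1/2]$ and $ph\le1/2$.

Let $U$ be multiplication by the function $x\mapsto\exp(2\pi\mathrm ipx^{(l)})$. It shifts frequencies by the vector $w$ whose $l$th entry is $p$ and whose other entries vanish. Since $\sigma p^{2m}\le1$, one has $\norm{Uu}_h\le C\norm u_h$. Let $\nabla\omega(k)\coloneqq\omega(k-w)-\omega(k)$, and let $\Omega_r$ be the Fourier multiplier $\nabla^r\omega$. For $1\le r\le\lceil2m\rceil$,
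\begin{equation}\label{eq:symbol}
\sigma|\nabla^r\omega(k)|\le C(ph)^{\min\{r,2m\}}(1+\sigma\omega(k)).
\end{equation}
Indeed, if $\norm k_2\le2rp$, then $|\nabla^r\omega(k)|\le Cp^{2m}$. Otherwise, the mean value theorem gives $\sigma|\nabla^r\omega(k)|\le C(ph)^r(h\norm k_2)^{2m-r}$. This is at most $C(ph)^r(1+\sigma\omega(k))$ if $r\le2m$, and at most $C(ph)^{2m}$ if $r>2m$.

With $\boldsymbol\delta_x$ the Dirac mass at $x$, define $Au\coloneqq\frac1N\sum_iu(z_i)\boldsymbol\delta_{z_i}+\sigma\Omega_0u$. Then $AG_0=\boldsymbol\delta_0$ as distributions. The operator $U-\Id$ annihilates $\boldsymbol\delta_0$ and commutes with the first part of $A$. The discrete Leibniz rule reads
\[
(U-\Id)^j\Omega_0=\sum\nolimits_{r=0}^j\tbinom jr\Omega_rU^r(U-\Id)^{j-r}.
\]
Consequently, $u_j\coloneqq(U-\Id)^jG_0$ satisfies, for $j\ge1$,
\[
Au_j=-\sigma\sum\nolimits_{r=1}^j\tbinom jr\Omega_rU^ru_{j-r}.
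\]
Pair this identity with $\bar u_j$. By~\eqref{eq:coercive} and~\eqref{eq:symbol}, $\norm{u_j}_h\le C\sum_{r=1}^j(ph)^{\min\{r,2m\}}\norm{u_{j-r}}_h$ for $j\le\lceil2m\rceil$. Induction and~\eqref{eq:G} give $\norm{u_j}_h\le C(ph)^{\min\{j,2m\}}h^{-D/2}$.

Take $j=\lceil2m\rceil$. Since $|\exp(2\pi\mathrm ipz^{(l)})-1|\ge1$, \eqref{eq:sob} yields
\[
|G_0(z)|\le|u_j(z)|\le Ch^{-D}(h/|z|)^{2m}.
\]
Together with~\eqref{eq:G}, this proves~\eqref{eq:decay}.

\emph{Continuity.} For $|z-z'|\le h$, the difference $|\psi_i(z)-\psi_i(z')|$ is at most $Cn^{-1}(|z-z'|/h)^{\vartheta_0}$ by~\eqref{eq:sob} and~\eqref{eq:G}. It is also at most $Cn^{-1}(1+|z-z_i|/h)^{-2m}$. Take the geometric mean of these bounds with weights $\nu/(2m)$ and $1-\nu/(2m)$. Summing by~\eqref{eq:count} with $q=2m-\nu=D+\nu$ gives~\eqref{eq:holder}.
\end{IEEEproof}

From now on, the $z_i$ are fixed in the event of Lemma~\ref{lem:local}. Define the noise operator $\Eo f\coloneqq\sum_i\xi_i(f)\psi_i$, where $\xi_i(f)=f(s_i')-Pf(z_i)$. By~\eqref{eq:count} and~\eqref{eq:bias},
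\begin{equation}\label{eq:split}
\ninf{\Eo f}\le C\ninf f,\qquad\ninf{(\hat P-P)f-\Eo f}\le Ch^\nu\ninf f .
\end{equation}
For the analysis only, assign each index $i$, independently and uniformly, to one of $B\coloneqq\lceil\tau^{-2}\rceil$ blocks. Let $\Eo_b$ be the part of $\Eo$ which comes from block $b$. For any functions $f_1,\dots,f_B$, \eqref{eq:count} gives
\begin{equation}\label{eq:blocks}
\sum\nolimits_b|\Eo_bf_b(z)|\le C\max\nolimits_b\ninf{f_b}.
\end{equation}

\subsection{The oracle}

Let $v\coloneqq P(V^2)-(PV)^2$ be the conditional variance of $V(s')$.

\begin{lemma}\label{lem:noise}
With probability at least $1-N^{-2}$, for all $z$ and $b$,
\[
|e(z)|\le C\delta\sqrt{v(z)+\Gamma}+C\Gamma h^\nu,\qquad|\Eo_bV(z)|\le C\tau\Gamma\delta .
\]
\end{lemma}

\begin{IEEEproof}
The model assumption and~\eqref{eq:sob} with $h=1$ give $|v(z)-v(z')|\le C\Gamma^2|z-z'|^{\vartheta_0}$. Use~\eqref{eq:decay}, then~\eqref{eq:count} with $q=4m$ and $q=4m-\vartheta_0$, and then $\Gamma h^{\vartheta_0}\le1$, to obtain
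\[
\sum\nolimits_i\psi_i(z)^2v(z_i)\le Cn^{-1}\bigl(v(z)+\Gamma^2h^{\vartheta_0}\bigr)\le Cn^{-1}(v(z)+\Gamma).
\]
The left side is the variance of $\Eo V(z)$. With the randomness of the blocks included, $\Eo_bV(z)$ has variance at most $C\Gamma^2\tau^2/n$. Both are sums of independent centered terms bounded by $C\Gamma/n$.

Apply Bernstein's inequality on a grid of mesh $hN^{-1/\vartheta}$, which has at most $N^C$ points. There,
\[
|\Eo V|\le C\delta\sqrt{v+\Gamma}+C\Gamma\delta^2,\qquad|\Eo_bV|\le C\Gamma(\tau\delta+\delta^2).
\]
Moving off the grid changes $\Eo V$ and $\Eo_bV$ by at most $C\Gamma/N\le C\Gamma\delta^2$, by~\eqref{eq:holder}, and changes $v$ by at most $C\Gamma$. Finally, use $\delta\sqrt\Gamma\le1$, $\delta\le\tau$, and~\eqref{eq:split}.
\end{IEEEproof}

The next lemma is the total-variance argument of Azar, Munos, and Kappen~\cite{azar}, stated for nearly greedy policies.

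\begin{lemma}\label{lem:var}
Let $\mu$ be greedy for some $Q$ with $\ninf{Q-\Qd}\le1/2$. On the event of Lemma~\ref{lem:noise}, $\ninf{(\Id-\alpha P_\mu)^{-1}e}\le C\epsilon_N$.
\end{lemma}

\begin{IEEEproof}
One has $0\le\Qd(s,\mu(s))-V(s)\le1$ and $\ninf{\Qd-PV}\le2$. With $u\coloneqq(PV)^2\in[0,\Gamma^2]$, this gives $V(s)^2\le u(s,\mu(s))+6\Gamma$. Hence
\[
v\le P_\mu u-u+6\Gamma\le\alpha P_\mu u-u+7\Gamma,\qquad\text{so}\qquad(\Id-\alpha P_\mu)^{-1}v\le7\Gamma^2 .
\]
Since $\Gamma^{-1}(\Id-\alpha P_\mu)^{-1}$ is a Markov operator, Jensen's inequality yields $(\Id-\alpha P_\mu)^{-1}\sqrt{v+\Gamma}\le\sqrt8\,\Gamma^{3/2}$. The claim follows from Lemma~\ref{lem:noise}.
\end{IEEEproof}

Part (iii) of the theorem can now be proved. Greedy policies exist for continuous functions by measurable selection~\cite[Prop.~7.33]{bs}. First, $\ninf{\Qt-\Qd}\le\Gamma\ninf e\le C\Gamma^2r_N\le1/4$. Put $\Qt_\mu\coloneqq(\Id-\alpha P_\mu)^{-1}(g+e)$, and let $\mu^\diamond$ and $\tilde\mu$ be greedy for $\Qd$ and $\Qt$. By Lemma~\ref{lem:var},
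\[
\Qt\le\Qt_{\mu^\diamond}\le\Qd+C\epsilon_N,\qquad\Qd\le\Qd_{\tilde\mu}\le\Qt+C\epsilon_N .
\]
Next, let $\mu$ be greedy for $Q$, where $\ninf{Q-\Qt}\le2N^{-c}r_N\le2r_N/\Gamma\le1/4$. Then $\Qt(s,\mu(s))\le\Mo\Qt(s)+4r_N/\Gamma$, and so $\Qt_\mu\le\Qt+4r_N$. Lemma~\ref{lem:var} applies to $\mu$ and gives
\[
\Qd\le\Qd_\mu\le\Qt_\mu+C\epsilon_N\le\Qd+C\epsilon_N .
\]

\subsection{The error due to data re-use}

Partition $\fZ$ into half-open cubes of side $1/\lceil h^{-1}\tau^{-1/\vartheta}\rceil$. Let $\Gr$ be the set of their centers, and $[z]$ the center of the cube which contains $z$. By~\eqref{eq:tau} and~\eqref{eq:holder},
\begin{equation}\label{eq:grid}
|\Gr|\le N,\qquad|\Eo f(z)-\Eo f([z])|\le C\tau\ninf f .
\end{equation}
The matrix $\mathbf W\coloneqq[\psi_i(z)]_{z\in\Gr,\,i\le N}$ has absolute row sums at most $C$. By~\eqref{eq:decay}, its absolute column sums are at most $Cn^{-1}\tau^{-D/\vartheta}$. Hence
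\begin{equation}\label{eq:W}
\norm{\mathbf W}_2^2\le Cn^{-1}\tau^{-D/\vartheta}.
\end{equation}
For $Q\in\mathcal C(\fZ)$ and $x>0$, define
\[
\zeta_Q\coloneqq\Eo(\Mo Q-V),\qquad S(Q,x)\coloneqq\{z\in\Gr:|\zeta_Q(z)|>x\},\qquad R_0\coloneqq\Gamma\delta .
\]

The proof of the next lemma uses two ideas. Leaving out one block removes the dependence on the data, as leave-one-out arguments do in tabular RL~\cite{agarwal}. A small set of large errors has a short description and so cannot create many new ones, as in the decoding of expander codes~\cite{sipser}.

\begin{lemma}\label{lem:thin}
There is a constant $C_1\ge1$ such that, outside an event of probability $N^{-2}$ and on the event of Lemma~\ref{lem:noise},
\[
|S(TQ,C_1yR)|\le\tau\,|S(Q,yR)|
\]
simultaneously for all $Q\in\mathcal C(\fZ)$, all $y\ge\tau$, and all $R\ge\max\{R_0,\ninf{Q-\Qd},\ninf{TQ-\Qd}\}$.
\end{lemma}

\begin{IEEEproof}
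\emph{Step 1: A finite family of test functions.} Put $F_b\coloneqq T\Qd-\alpha\Eo_bV$. Then $\ninf{F_b}\le C\Gamma$. The terms which contain the next states of block $b$ cancel in $F_b$, so $F_b$ does not depend on those states.

For $0\le j\le|\Gr|$, let $\mathcal D_j$ be the set of triples $\mathfrak d=(\lambda,u,\varpi)$ of the following kind:
\begin{itemize}[noitemsep]
\item $\lambda\in\{0,1/N,\dots,1\}$;
\item $u$ belongs to a fixed sup-norm $\tau$-net of the ball of radius $L$ in $\Hs$;
\item $\varpi$ is constant on each cube, vanishes outside at most $j$ cubes, and takes values in $\tau\mathbb Z\cap[-C_0,C_0]$, where $C_0-1$ is the constant in the first bound of~\eqref{eq:split}.
\end{itemize}
The net can be chosen with at most $\exp(C\tau^{-2})$ points~\cite{edmunds}. Hence $\log|\mathcal D_j|\le C(\tau^{-2}+j)\log N$. With $\clip$ the projection onto $[-1,1]$, define the Borel functions
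\[
f_{b,\mathfrak d}\coloneqq\clip\bigl(\Mo(\lambda F_b/R_0+u+\varpi)-\lambda V/R_0\bigr).
\]

\emph{Step 2: Each triple produces few large values.} It is claimed that, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:few}
\bigl|\bigl\{z\in\Gr:\textstyle\sum_b|\Eo_bf_{b,\mathfrak d}(z)|>\tau\bigr\}\bigr|\le\tau j\qquad\text{for all $j$ and all }\mathfrak d\in\mathcal D_j .
\end{equation}
Fix $b$, $j$, and $\mathfrak d$, and put $j'\coloneqq\lfloor\tau j\rfloor+1$. Fix also $S'\subset\Gr$ with $|S'|=j'$, and signs $(\varsigma_z)_{z\in S'}$. Condition on the block assignment and on the next states outside block $b$. Then $f_{b,\mathfrak d}$ is a fixed function, and
\[
\sum_{z\in S'}\varsigma_z\Eo_bf_{b,\mathfrak d}(z)=\sum_{i\in\text{block }b}\Bigl(\sum_{z\in S'}\varsigma_z\psi_i(z)\Bigr)\xi_i(f_{b,\mathfrak d}).
\]
The $\xi_i$ are independent and centered, and each ranges over an interval of length $2$. Their coefficient vector has Euclidean norm at most $\norm{\mathbf W}_2\sqrt{j'}$. By Hoeffding's inequality, the sum exceeds $x$ with probability at most $\exp(-x^2/(2j'\norm{\mathbf W}_2^2))$.

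Since $j\le j'/\tau$, there are at most $\exp(C\tau^{-2}j'\log N)$ choices of $(\mathfrak d,S',\varsigma)$. Take $x\coloneqq C\norm{\mathbf W}_2\,j'\tau^{-1}\sqrt{\log N}$ with $C$ large, and apply a union bound over these choices and over $b$ and $j$. With the stated probability, \eqref{eq:W} and~\eqref{eq:tau} give, for all $j$, $\mathfrak d$, and $S'$,
\[
\sum\nolimits_{z\in S'}\sum\nolimits_b|\Eo_bf_{b,\mathfrak d}(z)|\le Bx\le Cj'\delta\tau^{-3-D/(2\vartheta)}\le j'\tau .
\]
The set in~\eqref{eq:few} therefore has fewer than $j'$ points, which proves the claim.

\emph{Step 3: Every iterate is close to a test function.} Let $Q,y,R$ be as in the statement. Put $f\coloneqq\Mo Q-V$, so that $\ninf f\le R$, and $j\coloneqq|S(Q,yR)|$. Since $TQ=T\Qd+\alpha\hat Pf$, \eqref{eq:split} and Lemma~\ref{lem:noise} give, for every $b$,
\[
\ninf{TQ-F_b-\alpha Pf-\alpha\zeta_Q}\le C\tau R_0+Ch^\nu R\le C\tau R .
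\]
Choose $\mathfrak d=(\lambda,u,\varpi)\in\mathcal D_j$, the same for all $b$, as follows.
\begin{itemize}[noitemsep]
\item Take $\lambda$ within $1/N$ of $R_0/R$. Replacing $1/R$ by $\lambda/R_0$ changes $F_b/R$ and $V/R$ by at most $C/(N\delta)\le C\tau$.
\item Take $u$ within $\tau$ of $\alpha Pf/R$, whose RKHS norm is at most $L$.
\item On a cube with center $z\in S(Q,yR)$, let $\varpi$ be $\alpha\zeta_Q(z)/R$ rounded to $\tau\mathbb Z$. Let $\varpi\coloneqq0$ on all other cubes. By~\eqref{eq:grid}, $\ninf{\alpha\zeta_Q/R-\varpi}\le Cy$.
\end{itemize}
Thus $\ninf{TQ/R-(\lambda F_b/R_0+u+\varpi)}\le Cy$. The function $f'\coloneqq(\Mo TQ-V)/R$ takes values in $[-1,1]$, so~\eqref{eq:M} gives $\ninf{f'-f_{b,\mathfrak d}}\le Cy$ for every $b$. By~\eqref{eq:blocks},
\[
|\zeta_{TQ}(z)|/R=\bigl|\textstyle\sum_b\Eo_bf'(z)\bigr|\le Cy+\sum_b|\Eo_bf_{b,\mathfrak d}(z)| .
\]
The lemma follows from~\eqref{eq:few}, with $C_1\coloneqq C+1$.
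\end{IEEEproof}

\subsection{Value iteration and fixed points}

The events of Lemmata~\ref{lem:local}, \ref{lem:noise}, and~\ref{lem:thin} hold together with probability at least $1-1/N$. The conclusions below do not involve the blocks.

Let $Q_t\coloneqq T^tQ$, $x_t\coloneqq\ninf{Q_t-\Qt}$, and $t_0\coloneqq\lfloor1/c_1\rfloor+1$. For $t\ge t_0$, put
\[
R\coloneqq R_0+\max\nolimits_{t-t_0\le l\le t}\ninf{Q_l-\Qd}.
\]
Apply Lemma~\ref{lem:thin} $t_0$ times, starting from $Q_{t-t_0}$ and $y=\tau$. This gives
\[
|S(Q_t,C_1^{t_0}\tau R)|\le\tau^{t_0}|\Gr|<1 .
\]
The set is thus empty. Since $t_0$ is a constant, \eqref{eq:grid} yields $\ninf{\zeta_{Q_t}}\le C\tau R$.

By~\eqref{eq:maps} and~\eqref{eq:oracle},
\[
Q_{t+1}-\Qt=\Td Q_t-\Td\Qt+\alpha(\hat P-P)(\Mo Q_t-V).
\]
Use~\eqref{eq:split}, $R_0\le\epsilon_N$, and part (iii). It follows that $x_{t+1}\le C(x_t+\epsilon_N)$ for all $t$, and that, for a constant $C_2$,
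\[
x_{t+1}\le\alpha x_t+C_2\tau\bigl(\epsilon_N+\max\nolimits_{t-t_0\le l\le t}x_l\bigr)\qquad(t\ge t_0).
\]
Let $\rho\coloneqq(1+\alpha)/2\ge1/2$ and $E\coloneqq2C_2\Gamma\tau\epsilon_N$. For large $N$, $\alpha+2^{t_0}C_2\tau\le\rho$. The first recursion gives $x_t\le X\rho^t$ for $t\le t_0$, with $X\coloneqq C(x_0+\epsilon_N)$. If $x_l\le X\rho^l+E$ for all $l\le t$, where $t\ge t_0$, the second gives
\[
x_{t+1}\le(\alpha+2^{t_0}C_2\tau)X\rho^t+\rho E+C_2\tau\epsilon_N\le X\rho^{t+1}+E .
\]
Finally, $E\le2C_2\Gamma^3\tau r_N\le2C_2N^{-2c}r_N\le N^{-c}r_N$. This proves (i). Applying (i) to a fixed point and letting $t\to\infty$ proves the bound in (ii).

Existence follows from Browder's asymptotic fixed-point theorem~\cite{browder}, in the following form. Let a continuous self-map $T$ of a Banach space send bounded sets to relatively compact sets. Let $S_0\subset S_1$ be a closed and an open ball. If $\bigcup_{l\le t}T^lS_0\subset S_1$ and $T^tS_1\subset S_0$ for some $t\ge1$, then $T$ has a fixed point in $S_0$.

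Here $T$ is Lipschitz on $\mathcal C(\fZ)$ with finite-dimensional range. Take the balls about $\Qt$ of radii $1$ and $2C+2$, with $C$ as in (i). Since $\epsilon_N\le1$ and $N^{-c}r_N<1$, both inclusions hold for large $t$. In evaluation, $T$ is affine and $\Fix T$ is bounded, so $\Fix T$ is a singleton.

\section{Proof of Theorem~\ref{thm:uniq}}\label{app:uniq}

Let $\mu^\diamond$ be greedy for $\Qd$, and define the linear operator $AQ\coloneqq\alpha\sum_iQ(s_i',\mu^\diamond(s_i'))\psi_i$. This is the B-Map for the evaluation of $\mu^\diamond$ with $g=0$, for which $\Qd=\Qt=0$. Apply Theorem~\ref{thm:main}(i) to that problem at $\lambda Q$, divide by $\lambda$, and let $\lambda\to\infty$. With probability at least $1-1/N$, this gives $\ninf{A^tQ}\le C\rho^t\ninf Q$, where $\rho=(1+\alpha)/2$. Hence $\norm Q_A\coloneqq\sup_{t\ge0}\rho^{-t}\ninf{A^tQ}$ satisfies
\[
\ninf Q\le\norm Q_A\le C\ninf Q,\qquad\norm{AQ}_A\le\rho\norm Q_A .
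\]

Let $\iota_x$ be the indicator of the set of states $s$ at which some $a\ne\mu^\diamond(s)$ has $\Qd(s,a)\le V(s)+x$. The functions $P\iota_x$ are continuous and, by hypothesis, decrease to zero as $x\downarrow0$. Dini's theorem gives $\ninf{P\iota_x}\to0$. For fixed $x$, Hoeffding's inequality on the grid used in Lemma~\ref{lem:noise}, together with Lemma~\ref{lem:local}, gives, with probability at least $1-1/N$,
\[
\sup\nolimits_z\sum\nolimits_i|\psi_i(z)|\,\iota_x(s_i')\le C(\ninf{P\iota_x}+\delta).
\]
If $Q$ and $Q'$ lie within $x/2$ of $\Qd$, then $\mu^\diamond(s)$ minimizes both $Q(s,\cdot)$ and $Q'(s,\cdot)$ wherever $\iota_x(s)=0$. Therefore,
\[
\norm{TQ-TQ'-A(Q-Q')}_A\le C(\ninf{P\iota_x}+\delta)\norm{Q-Q'}_A .
\]
Choose $x$ small, and then $N$ large, so that the factor on the right is at most $(1-\rho)/2$. Then $T$ has Lipschitz constant $(1+\rho)/2<1$ on that neighborhood of $\Qd$. By Theorem~\ref{thm:main} for control, with probability at least $1-1/N$ and for large $N$, a fixed point exists, and the neighborhood contains all fixed points and the tail of every orbit. The theorem follows.

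\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Part (i).} Suppose that $\Gamma\le N^{\nu/(2m)}$. For the stated $\sigma$ and large $N$, one has $h\le N^{-1/(4m)}$ and $n\ge N^{\nu/m}/\Gamma\ge N^{\nu/(2m)}$. Thus (iv) of Assumptions~\ref{ass:sob} holds with $\eta$ depending only on $(m,D)$. Moreover, $\delta=\sqrt\Gamma h^\nu$ and $2m=2\nu+D$, so $\epsilon_N=2\epsilon^*(\log N)$. Now apply Theorem~\ref{thm:main}, with $c$ reduced if necessary.

\emph{Part (ii).} The construction combines the self-loop example of~\cite{azar} with the bump functions of nonparametric lower bounds~\cite{tsybakov}. Let $h^{2m}\coloneqq\Lambda/(N\Gamma)$. If $c\le\nu/(4m)$ and $N$ is large, then $h^\nu\le1/\Gamma$.

Fix states $s_0\ne s_1$ and a smooth $\gamma\colon\fS\to[0,1]$ which equals one near $s_0$ and vanishes at $s_1$. Put $g(s,a)\coloneqq-\gamma(s)$. For control with $D_a\ge1$, choose $M\coloneqq\lfloor1/(2h)\rfloor\ge N^{1/(4m)}$ actions $a_j$ at mutual distances at least $2h$. Otherwise, put $M\coloneqq1$ and take $a_1\in\fA(s_0)$.

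Let $\phi$ be smooth and supported in $(-1,1)^D$, with $0\le\phi\le\phi(0)=1$. For a small $c_0\in(0,1/2]$, define $b_0\coloneqq0$ and
\[
b_j(z)\coloneqq c_0h^\nu\phi\bigl((z-(s_0,a_j))/h\bigr),\qquad1\le j\le M,
\]
on the copy of the torus which contains $(s_0,a_j)$, and $b_j\coloneqq0$ elsewhere. These functions have disjoint supports, on which $\gamma=1$ for large $N$. By scaling, $\nH{b_j}$ is bounded by a constant which depends only on $(m,D)$.

In model $j$, the next state is $s_0$ with probability $p_j(z)\coloneqq\alpha\gamma(s)+b_j(z)\le1$, and $s_1$ otherwise. Since $Pf=f(s_1)+(f(s_0)-f(s_1))p_j$, all models are admissible if $L\ge L_0$.

The state $s_1$ is absorbing and has zero loss. Hence the value at $s_0$ is $-1/(1-\alpha^2)$ in model $0$, and $-1/(1-\alpha^2-\alpha c_0h^\nu)$ in model $j\ge1$. These values differ by at least
\[
\alpha c_0h^\nu/(1-\alpha^2)^2\ge c_0\Gamma^2h^\nu/8=c_0\epsilon^*(\Lambda)/8 .
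\]
By~\eqref{eq:M}, any $\hat Q$ with error below $c_0\epsilon^*(\Lambda)/16$ distinguishes model $0$ from all the others.

Let $Z_j$ be the likelihood ratio of the data under model $j$ relative to model $0$. Direct computation gives
\[
\expect_0\{Z_jZ_l\}=\Bigl(1+\frac{\expect\{b_j(z)b_l(z)\}}{\alpha(1-\alpha)}\Bigr)^N .
\]
This equals one if $j\ne l$. If $j=l$, it is at most $\exp(Cc_0^2N\Gamma h^{2m})=\exp(Cc_0^2\Lambda)$. The $\chi^2$-divergence of the uniform mixture of models $1,\dots,M$ from model $0$ is therefore at most $(\exp(Cc_0^2\Lambda)-1)/M$. In both cases, this is at most $1/9$ if $c_0$ is a small enough constant. The total-variation distance is then at most $1/6$. Every test thus errs with probability at least $5/12$ under one of the models, which proves (ii).

\end{document}
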